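# BOUNDING THE MINIMAL BACKWARD ERROR IN FINITE PRECISION LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiránek and Titley-Peloquin showed that, in exact arithmetic, $k+d$ steps of LSQR provide a lower and an upper bound on the minimal backward error of the $k$-th iterate. Their proof needs the orthogonality of the Golub–Kahan vectors, which rounding errors destroy. We prove that, barring breakdown, both bounds hold up to an additive term for the iterate computed without reorthogonalization. Suppose that the bidiagonalization commits errors of norm at most $\varepsilon$ per step, that $400(k+1)^2\varepsilon\le\sigma_{\min}(A)$, and that the iterate is formed with error $\varepsilon_x\le1/15$ relative to its coordinate vector. Then the additive term is $\mathcal O(\sqrt k\,(k+d)\varepsilon+\varepsilon_x\|A\|_2)$. It does not involve the condition number, the size of the residual, or the loss of orthogonality. Without the two smallness conditions the result holds with an extra computable factor. We also show that the gap between the two bounds is $\mathcal O(1/d)$ times the norm of the bidiagonal matrix, and that this order is sharp uniformly in $k$.

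**Keywords** linear least squares, LSQR, backward error, stopping criteria, rounding errors, loss of orthogonality.

**Mathematics Subject Classification** 65F10, 65F20, 65F50, 65G50.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, let $0\ne b\in\mathbb R^m$, and consider the least squares (LS) problem

$$\min_x\|b-Ax\|_2. \tag{1}$$

An iterative method for (1) can be stopped once its iterate $x_k$ solves a sufficiently close problem. The distance to the closest such problem is the minimal backward error $\mu$.

For the algorithm LSQR [16], Jiránek and Titley-Peloquin [11, Theorem 5.1] proved that $\underline\mu_d\le\mu\le\bar\mu_d$, where both bounds come from the bidiagonal matrix available at step $k+d$. They also showed that the bounds eventually meet. The first statement relies on the orthogonality of the generated vectors, and the second on finite termination. In floating point arithmetic both properties are lost.

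In this paper we remove the need for either. Under a model of the local errors, and barring breakdown, Theorem 5.1 gives

$$\underline\mu_d-\delta\le\mu\le\bar\mu_d+\delta .$$

Here $\mu$ is the backward error of the *computed* iterate for the *original* problem, and the bounds are defined by the *computed* coefficients. If $A$ has full numerical rank in the sense of Corollary 5.1, then $\delta$ is the unit roundoff times $\|A\|_F$ times a low degree polynomial in $k,d,m,n$. When there are no errors, $\delta=0$. Theorem 5.2 replaces finite termination by a rate of convergence in $d$.

Section 2 describes the error model. In Section 3 we recall the bounds and discuss earlier work. Section 4 studies the loss of orthogonality and shows that, under the rank condition, it cannot cause serious cancellation in the iterate. The main results are in Section 5.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $X^\dagger$ for the pseudoinverse, and $e_j$ for the $j$-th coordinate vector. Entries and subvectors are denoted by $X(i,j)$, $z(i)$ and $z(1{:}j)$. The unit roundoff is $\mathbf u$. Constants implied by $\mathcal O$ are absolute. Throughout, $k\ge1$, $d\ge0$ and $N\equiv k+d$.

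## 2 Algorithm LSQR in finite precision

We assume that the bidiagonalization has produced unit vectors $u_i,v_i$ and positive scalars $\alpha_i,\beta_i$, $1\le i\le N+1$, such that $b=\beta_1u_1$ and, with $v_0=0$,

$$\begin{aligned}
Av_i&=\alpha_iu_i+\beta_{i+1}u_{i+1}+f_i, &\|f_i\|&\le\varepsilon, & i&\le N,\\
A^Tu_i&=\beta_iv_{i-1}+\alpha_iv_i+g_i, &\|g_i\|&\le\varepsilon, & i&\le N+1.
\end{aligned}\tag{2}$$

Positivity means that no breakdown has occurred. No orthogonality is assumed. The errors may come from rounding or from inexact products with $A$.

Let $U_j=[u_1,\dots,u_j]$ and $V_j=[v_1,\dots,v_j]$. Let $B_j\in\mathbb R^{(j+1)\times j}$ be lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_j$ and subdiagonal $\beta_2,\dots,\beta_{j+1}$. Define

$$\bar B_j\equiv[B_j,\alpha_{j+1}e_{j+1}],\quad T_j\equiv B_j^TB_j,\quad y_j\equiv B_j^\dagger\beta_1e_1,\quad t_j\equiv\beta_1e_1-B_jy_j,$$

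and $t_0\equiv\beta_1e_1$. We assume that the iterate satisfies

$$\|x_k-V_ky_k\|\le\varepsilon_x\|y_k\|. \tag{3}$$

The following lemma adapts Paige's local analysis of the Lanczos process [13].

**Lemma 2.1.** *Assume (2), and let $\hat\sigma$ be the largest entry of $\bar B_N$. Then $\hat\sigma\le\|A\|+(8N+1)\varepsilon$ and $\|\bar B_N\|\le2\hat\sigma$.*

*Proof.* Evaluate $u_i^TAv_i$ and $u_{i+1}^TAv_i$ using each line of (2). This shows that consecutive terms of the sequence

$$0,\quad\alpha_1\beta_2u_1^Tu_2,\quad\beta_2\alpha_2v_1^Tv_2,\quad\alpha_2\beta_3u_2^Tu_3,\quad\dots,\quad\beta_{N+1}\alpha_{N+1}v_N^Tv_{N+1}$$

differ by at most $2\varepsilon\hat\sigma$. Each term is thus at most $4N\varepsilon\hat\sigma$ in modulus. Expanding $\|Av_i-f_i\|^2$ and $\|A^Tu_i-g_i\|^2$ gives $\hat\sigma^2\le(\|A\|+\varepsilon)^2+8N\varepsilon\hat\sigma$, and the first claim follows. The second holds because $\bar B_N$ is bidiagonal. □

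LSQR forms $x_k$ from $x_0=0$, $w_1=v_1$, $\bar\rho_1=\alpha_1$, $\bar\phi_1=\beta_1$ by

$$\begin{gathered}
\rho_j=(\bar\rho_j^2+\beta_{j+1}^2)^{1/2},\quad c_j=\bar\rho_j/\rho_j,\quad s_j=\beta_{j+1}/\rho_j,\\
\vartheta_{j+1}=s_j\alpha_{j+1},\quad\bar\rho_{j+1}=-c_j\alpha_{j+1},\quad\phi_j=c_j\bar\phi_j,\quad\bar\phi_{j+1}=s_j\bar\phi_j,\\
x_j=x_{j-1}+(\phi_j/\rho_j)w_j,\qquad w_{j+1}=v_{j+1}-(\vartheta_{j+1}/\rho_j)w_j .
\end{gathered}\tag{4}$$

**Lemma 2.2.** *Let $N$ steps of LSQR be run without reorthogonalization in standard floating point arithmetic, with no breakdown, underflow or overflow. If $(N+1)(m+n)\mathbf u$ and $k^{5/2}\mathbf u$ are below a suitable absolute constant, then (2) and (3) hold for the computed $\bar B_N$ and $x_k$ with*

$$\varepsilon=\mathcal O\big((m+n)\mathbf u\|A\|_F\big),\qquad\varepsilon_x=\mathcal O\big(\sqrt k\,(k^2+m+n)\mathbf u\big).$$

*Proof.* Take $\beta_1=\|b\|$ and $u_1=b/\beta_1$, and let the other $u_i,v_i$ be the computed vectors normalized exactly. This changes each vector by $\mathcal O((m+n)\mathbf u)$. The standard bounds for matrix-vector products and norms [10, Chapter 3] give (2) with $\varepsilon=\mathcal O((m+n)\mathbf u)(\|A\|_F+\hat\sigma)$. By Lemma 2.1 and the smallness assumption, $\hat\sigma\le3\|A\|_F$.

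If (4) is evaluated exactly, the coefficient of $v_i$ in the $k$-th iterate is

$$y_k(i)=\sum_{j=i}^k\frac{\phi_j}{\rho_j}\prod_{l=i}^{j-1}\Big(-\frac{\vartheta_{l+1}}{\rho_l}\Big).$$

All terms of this sum have the sign $(-1)^{i-1}$. The scalar recurrences contain no subtractions, and the map $|\bar\rho_j|\mapsto|\bar\rho_{j+1}|$ has logarithmic derivative $s_j^2\le1$. Hence the computed $\bar\rho_j,\rho_j,c_j,s_j,\vartheta_{j+1}$ have relative errors $\mathcal O(j\mathbf u)$, and $\phi_j$ has relative error $\mathcal O((j^2+m)\mathbf u)$.

Each entry of the computed $x_k$ is therefore the corresponding double sum over $i$ and $j$, with every term multiplied by $1+\mathcal O((k^2+m+n)\mathbf u)$. As the signs agree for fixed $i$, the error has norm at most $\mathcal O((k^2+m+n)\mathbf u)\sum_i|y_k(i)|$. □

## 3 The minimal backward error

For $x_k\ne0$ and $0<\theta\le\infty$, the minimal backward error is

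$$\mu(x_k,\theta)\equiv\min\big\{\|[\Delta A,\theta\Delta b]\|_F:\ (A+\Delta A)^T[b+\Delta b-(A+\Delta A)x_k]=0\big\},$$

where $\theta=\infty$ means that $\Delta b=0$. For a matrix $X$ and a vector $h$ define $\mu[X,h]\ge0$ by

$$\mu[X,h]^2\equiv\|h\|^2+\min\{0,\lambda_{\min}(XX^T-hh^T)\}=\min_\Pi\big\{\|\Pi X\|_F^2+\|(I-\Pi)h\|^2\big\}. \tag{5}$$

Here $\Pi$ ranges over the orthogonal projectors of rank zero or one, and the second equality is Rayleigh's principle. The next result is due to Waldén, Karlson and Sun [19]; see also [8, §§1–2].

**Lemma 3.1.** *Let $r_k\equiv b-Ax_k$ and $\chi\equiv(\theta^{-2}+\|x_k\|^2)^{1/2}$. Then $\mu(x_k,\theta)=\mu[A,r_k/\chi]$.*

We need two elementary properties. The second is a form of the secular equation in [5] and [8, Corollary 1].

**Lemma 3.2.** *(a) $|\mu[X,h]-\mu[X,h']|\le\|h-h'\|$.*

*(b) Let $a_0=\|h\|^2-\mu[X,h]^2$, and let $\Psi(a)=h^T(XX^T+aI)^{-1}h$ for $a>0$. Then $\Psi(a)-1$ has the same sign as $a_0-a$.*

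*Proof.* Part (a) follows from the last expression in (5). For (b), the matrix $XX^T+aI-hh^T$ is congruent to $I-pp^T$ with $\|p\|^2=\Psi(a)$. Its smallest eigenvalue therefore has the sign of $1-\Psi(a)$. By (5) it also has the sign of $a-a_0$. □

Pad $y_k$ and $t_k$ with zeros to length $N+1$, and put

$$y\equiv y_k/\chi,\qquad t\equiv t_k/\chi,\qquad\omega\equiv\|t\|>0.$$

The bounds of [11] are

$$\underline\mu_d\equiv\mu[B_N,t],\qquad\bar\mu_d\equiv\mu[\bar B_N,t]. \tag{6}$$

We regard them as exact functions of the stored coefficients, of $\|b\|$ and of $\|x_k\|$. Note that $\chi$ contains the norm of the computed iterate, and not its usual estimate $\|y_k\|$. In exact arithmetic, [11, Theorem 5.1] states that

$$\underline\mu_d\le\mu(x_k,\theta)\le\bar\mu_d . \tag{7}$$

Later work on $\mu$ includes the analysis of the Karlson–Waldén estimate [5], the method LSMB [9], and Hallman's variational formula and sketched lower bound [8]. To our knowledge, none of it establishes (7) once orthogonality is lost.

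Much is known about finite precision Lanczos processes; see [14, 15] and the recent account [2]. Models of Greenbaum's type [6, 2] interpret the computed coefficients as exact ones for a larger matrix. Applied to such a model, (7) describes an iterate of the larger problem, and not $x_k$. The LSQR analysis in [3, Theorem 2.1] concerns reorthogonalized runs with an orthogonality level below $1/2$. Closest in spirit to our work are the results of Strakoš and Tichý [18] and Papež and Tichý [17], who justify estimates of the energy norm of the error through local orthogonality.

By Lemma 3.2, we must control a shifted resolvent form. For the starting vector, the stability of such forms is studied in [4, 1]. Here the vector is the $k$-th residual, and the shift is determined implicitly and can be arbitrarily small. In addition, the residual gap is proportional to $\|y_k\|$, whereas $\mu$ is normalized by $\|x_k\|$.

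## 4 The loss of orthogonality

### 4.1 Basic identities

Write $U=U_{N+1}$, $V=V_{N+1}$, $C=\bar B_N$, $F=[f_1,\dots,f_N,0]$ and $G=[g_1,\dots,g_{N+1}]$. Then

$$AVz=UCz+Fz\ \ \text{if }z(N+1)=0,\qquad A^TU=VC^T+G. \tag{8}$$

With $\eta\equiv2(N+1)\varepsilon$, each of $\|F\|$, $\|G\|$, $\|U^TF\|$ and $\|V^TG\|$ is at most $\eta$. Define strictly upper triangular matrices $P$ and $R$ by

$$U^TU=I+P+P^T,\qquad V^TV=I+R+R^T .$$

These matrices need not be small. Lemmas 4.1 and 4.2 are bidiagonal forms of Paige's commutator identity and of his theorem on Ritz vectors [13, 14].

**Lemma 4.1.** *Assume (2). There are an upper triangular $E_1$ and a strictly upper triangular $E_2$, with $\|E_1\|_F^2+\|E_2\|_F^2\le\eta^2$, such that*

$$(CR-PC)z=E_1z\ \ \text{if }z(N+1)=0,\qquad RC^T-C^TP=E_2 . \tag{9}$$

*Proof.* Evaluate $U^TAV_N$ using each relation in (8). The first $N$ columns of $(CR-PC)+(CR^T-P^TC)$ equal those of $U^TF-G^TV$, whose entries are at most $2\varepsilon$ in modulus. The first summand is upper triangular and the second is strictly lower triangular. Let $E_1$ be the first with its last column set to zero, and let $E_2$ be the transpose of the second. □

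For $1\le j\le N$ put $o_j\equiv V_j^Tv_{j+1}$. The leading blocks of (9) give

$$B_jR_j-P_jB_j=E_{1,j},\qquad R_jB_j^T-B_j^TP_j+\alpha_{j+1}o_je_{j+1}^T=E_{2,j}. \tag{10}$$

Here $R_j$ has order $j$, $P_j$ has order $j+1$, and $E_{1,j},E_{2,j}$ are the matching leading blocks.

**Lemma 4.2.** *Assume (2). Let $B_j=\sum_{i=1}^j\sigma_i\tilde u_i\tilde v_i^T$ be a singular value decomposition, and let $\xi_i\equiv\alpha_{j+1}\tilde u_i(j+1)\,\tilde v_i^To_j$. Then $\sum_i|\xi_i|\le\sqrt j\,\eta$. If $a>0$ and*

$$(T_j+aI)\,z(1{:}j)=-\alpha_{j+1}\beta_{j+1}z(j+1)\,e_j, \tag{11}$$

*then*

$$\tilde v_i^Tz(1{:}j)=-\frac{\alpha_{j+1}z(j+1)\,\sigma_i\tilde u_i(j+1)}{\sigma_i^2+a},\qquad o_j^Tz(1{:}j)=-z(j+1)\sum_i\frac{\sigma_i\xi_i}{\sigma_i^2+a}. \tag{12}$$

*Proof.* By (10),

$$\tilde u_i^TE_{1,j}\tilde v_i=\sigma_i(\tilde v_i^TR_j\tilde v_i-\tilde u_i^TP_j\tilde u_i)=\tilde v_i^TE_{2,j}\tilde u_i-\xi_i .$$

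Thus $\xi_i=\tilde v_i^T(E_{2,j}-E_{1,j}^T)\tilde u_i$. The two matrices have disjoint supports, so $\sum_i\xi_i^2\le\eta^2$. The first formula in (12) follows from (11) and $\beta_{j+1}e_j=B_j^Te_{j+1}$. The second follows by expanding in the basis $\tilde v_i$. □

### 4.2 The norm of the computed iterate

Bounds on the residual gap usually contain a growth factor for the iterates [7]. Here that role is played by $\|y_k\|/\|x_k\|$. Although $V_k$ may be rank deficient, we show that this ratio is at most 3 when $\varepsilon_x\le1/15$ and

$$400(k+1)^2\varepsilon\le\sigma_{\min}(A). \tag{13}$$

In this subsection only, we take $N=k$, so that $\eta=2(k+1)\varepsilon$. We abbreviate $B_k,T_k,V_k,R_k,P_k,E_{1,k},E_{2,k}$ by dropping the index $k$, and write $y=y_k$ and $F=[f_1,\dots,f_k]$.

**Lemma 4.3.** *Under (2) and (13), $\sigma_{\min}(B_k)\ge\sigma_{\min}(A)/(2\sqrt k)\ge100\sqrt k\,\eta$.*

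*Proof.* The second inequality follows from (13). Let $a=\sigma_{\min}(A)^2/(4k)$, fix $j\le k$, and let $z=(T+aI)^{-1}e_j$. Then $z(j)=\|Bz\|^2+a\|z\|^2$. Since $PB=BR-E_1$,

$$\|UBz\|^2+a\|Vz\|^2=z(j)+2e_j^TRz-2z^TB^TE_1z .$$

Consequently

$$\begin{aligned}
\sigma_{\min}(A)^{-2}&\ge2v_j^TVz-\|AVz\|^2-a\|Vz\|^2\\
&=z(j)+2z^TRe_j+2z^TB^T(E_1-U^TF)z-\|Fz\|^2 .
\end{aligned}$$

We have $Re_1=0$. For $j>1$, Lemma 4.2 at index $j-1$ gives $|z^TRe_j|\le z(j)\sqrt k\,\eta/(2\sqrt a)$. Also $\|Bz\|\|z\|\le z(j)/(2\sqrt a)$ and $\|z\|^2\le z(j)/a$. As $\sqrt a\ge100\sqrt k\,\eta$, the right-hand side above is at least $z(j)/2$. Summing over $j$,

$$\frac1{\sigma_{\min}(B)^2+a}\le\operatorname{tr}(T+aI)^{-1}\le\frac{2k}{\sigma_{\min}(A)^2}=\frac1{2a}.\qquad\square$$

**Theorem 4.1.** *Under (2) and (13), $\|y_k\|\le\frac52\|V_ky_k\|$. If also (3) holds with $\varepsilon_x\le1/15$, then $\|y_k\|\le3\|x_k\|$.*

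*Proof.* Let $\sigma=\sigma_{\min}(B)$, $a=\sigma^2$ and $\zeta=\sqrt k\,\eta/\sigma$. By Lemma 4.3, $\zeta\le1/100$. Define

$$x=Vy,\qquad w=(T+aI)^{-1}y,\qquad y'=Tw=y-aw .$$

Then $(T+aI)y'=Ty=\alpha_1\beta_1e_1$. By Cramer's rule, $y(k)\ne0$ and

$$\varphi\equiv\frac{y'(k)}{y(k)}=\frac{\det T}{\det(T+aI)}\in(0,\tfrac12].$$

Put $\tau=\alpha_{k+1}\beta_{k+1}$ and $g=\tau y(k)v_{k+1}$. From (10),

$$TR-RT=\tau o_ke_k^T+Z,\qquad Z\equiv B^TE_1-E_2B .$$

The left-hand side is unchanged if $T$ is replaced by $T+aI$. Multiply by $w^T$ on the left, and by $y$ or $y'$ on the right. Since $Re_1=0$, we obtain

$$y'^TRy=g^TVw+w^TZy,\qquad y^TRy'=\varphi\,g^TVw+w^TZy'.$$

Hence

$$x^TVy'=y^Ty'+(1+\varphi)g^TVw+w^TZ(y+y'). \tag{14}$$

Let $S=(A^TA+aI)^{-1}$ and $p=Sg$. The recurrences give $A^TAV=VT+\tau v_{k+1}e_k^T+GB+A^TF$. Since $aw(k)=(1-\varphi)y(k)$,

$$Vw=Sx+\frac{1-\varphi}a\,p+Se,\qquad e\equiv GBw+A^TFw .$$

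Substitute this and $Vy'=x-aVw$ in (14). With $J^2\equiv g^TSg/a=\|p\|^2+\|Ap\|^2/a$, we get

$$y^Ty'+(1-\varphi^2)J^2=x^T(I-aS)x-2p^Tx-ax^TSe-(1+\varphi)p^Te-w^TZ(y+y'). \tag{15}$$

We bound the last three terms. We have $\|w\|\le\|y\|/(2a)$, $\|Bw\|\le\|y\|/(2\sigma)$ and $\|SA^T\|\le1/(2\sigma)$. These give

$$\|aSe\|\le\zeta\|y\|,\qquad|p^Te|\le\zeta\|y\|J,$$

$$|w^TB^TE_1(y+y')|\le\zeta\|y\|^2,\qquad|a\,w^TE_2Bw|\le\zeta\|y\|^2 .$$

For the remaining term $w^TE_2By$ we use the triangularity of $E_2$. The vectors $T^{-1}e_i$ and $y$ satisfy the same homogeneous equations in rows $i+1,\dots,k$, so their entries $i,\dots,k$ are proportional. Thus $T^{-1}(i,l)=\ell(\min(i,l))\,y(\max(i,l))$ for some vector $\ell$. For $i<j$ it follows that $B^\dagger(i,j)=\ell(i)(By)(j)$, and therefore

$$T^{-1}(i,l)\,(By)(j)=y(\max(i,l))\,B^\dagger(\min(i,l),j).$$

After a diagonal change of signs, $T$ is positive definite with nonpositive off-diagonal entries. Hence $|(T+aI)^{-1}|\le|T^{-1}|$ entrywise, and $|w|\le|T^{-1}||y|$. For $i<j$ this gives

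$$|w(i)\,(By)(j)|\le|y(i)|\,\|y\|\,\|B^\dagger e_j\|+\|y\|^2|B^\dagger(i,j)| .$$

As $E_2$ is strictly upper triangular,

$$|w^TE_2By|\le2\eta\|B^\dagger\|_F\|y\|^2\le2\zeta\|y\|^2.$$

Altogether $|w^TZ(y+y')|\le6\zeta\|y\|^2$. Since $y^Ty'\ge\|y\|^2/2$, (15) yields

$$\tfrac12\|y\|^2+\tfrac34J^2\le\|x\|^2+2J\|x\|+0.01\|y\|\big(\|x\|+\tfrac32J\big)+0.06\|y\|^2 .$$

Use $2J\|x\|\le\frac23J^2+\frac32\|x\|^2$, and bound $\|y\|\|x\|$ and $\|y\|J$ by the means of the squares. This leaves $0.4275\|y\|^2\le2.505\|x\|^2$, which proves the first claim. Finally, $\|x_k\|\ge(\frac25-\varepsilon_x)\|y\|\ge\|y\|/3$. □

## 5 Bounding $\mu(x_k,\theta)$

We return to $N=k+d$, to the matrices of Section 4.1, and to the scaled vectors $y,t$ of Section 3. With $\beta=\beta_1/\chi$,

$$t=\beta e_1-Cy,\qquad C^Tt=\alpha_{k+1}t(k+1)\,e_{k+1}. \tag{16}$$

Define

$$\Gamma\equiv\max\{1,\|y_k\|/\chi\},\qquad\Lambda\equiv\Gamma^3\sqrt k\,\eta,\qquad\underline C\equiv[B_N,0].$$

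The factor $\Gamma$ is computable and equals 1 in exact arithmetic. Note that $\underline\mu_d=\mu[\underline C,t]$.

### 5.1 Validity of the bounds

Let $X=C$, or let $X=\underline C$ and $d\ge1$. For $a>0$ put

$$q=(XX^T+aI)^{-1}t,\qquad z=X^Tq,\qquad\Psi=\Psi_X(a)=t^Tq,$$

$$\lambda=(\omega^2-a\Psi)^{1/2},\qquad s=\max\{\|q\|,1/\omega\}.$$

Then $0\le\lambda\le\omega$, and

$$aq=t-Cz,\quad\Psi=a\|q\|^2+\|z\|^2,\quad\lambda^2=\alpha_{k+1}t(k+1)z(k+1),\quad\|z\|^2\le\Psi\lambda^2/\omega^2 . \tag{17}$$

The last inequality follows from the second relation and $\Psi\le\omega\|q\|$.

The loss of orthogonality will enter both bounds through the same scalar $q^TPt$. The next lemma bounds it with no lower bound on $a$ or on $\sigma_{\min}(B_k)$. This is possible because the two cannot be small together when $\Psi$ is bounded.

**Lemma 5.1.** *Assume (2). Then $|t^TPt|\le\eta\Gamma\omega$. If $\Psi\le2$, then $D\equiv q^TPt-\Psi\,t^TPt/\omega^2$ satisfies*

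$$|D|\le131\,\Lambda\lambda s^2 .$$

*Proof.* By (16), (9) and $Pe_1=0$, we have $Pt=-CRy+E_1y$. Entry $k+1$ of $Ry$ is zero, so $t^TCRy=0$. Hence $t^TPt=t^TE_1y$, which proves the first claim.

Since $(X^TX+aI)z=C^Tt$, the vector $z$ satisfies (11) with $j=k$. We use Lemma 4.2 at this index.

*Case 1: $a\ge\omega^2/8$.* By (9), $C^TPt=RC^Tt-E_2t$. Together with (12), (16) and (17), this gives

$$aD=\frac{\lambda^2}{\omega^2}\,t^TPt+\lambda^2\sum_i\frac{\sigma_i\xi_i}{\sigma_i^2+a}+z^TE_2t .$$

Here $\sigma_i/(\sigma_i^2+a)\le\sqrt2/\omega$ and $\|z\|\le\sqrt2\lambda/\omega$. Thus $|aD|\le4\Lambda\lambda$, and $|D|\le32\Lambda\lambda s^2$.

*Case 2: $a<\omega^2/8$.* By (17), $\|aq\|\le\omega/2$ and $\|z\|\le\sqrt2$. Also $\lambda^2\ge3\omega^2/4$. We first show that

$$\sigma_{\min}(B_k)\ge\frac\omega{5\Gamma}. \tag{18}$$

For $0\le j<k$, let $t^{(j)}$ be $t_j/\chi$ padded with zeros. It satisfies $\|t^{(j)}\|\ge\omega$ and $\beta e_1^Tt^{(j)}=\|t^{(j)}\|^2$. Moreover $C^Tt^{(j)}$ is a nonzero multiple of $e_{j+1}$, so row $j+1$ of $C^{-1}$ is parallel to $t^{(j)}$. Since $y+z=C^{-1}(\beta e_1-aq)$,

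$$|(y+z)(j+1)|\ge\|e_{j+1}^TC^{-1}\|\big(\|t^{(j)}\|-\|aq\|\big)\ge\tfrac\omega2\|e_{j+1}^TC^{-1}\| .$$

The first $k$ rows of $C^{-1}$ therefore have Frobenius norm at most $2(\Gamma+\sqrt2)/\omega\le5\Gamma/\omega$. Their first $k+1$ columns form a left inverse of $B_k$. This proves (18).

The vector $Pt$ is supported on the first $k+1$ coordinates. On these coordinates $t/\omega,\tilde u_1,\dots,\tilde u_k$ is an orthonormal basis. Restricting $q$ and $t$ to them, we have $D=\sum_i(\tilde u_i^Tq)(\tilde u_i^TP_kt)$. From $z(1{:}k)=B_k^Tq$, (12) and (10),

$$\tilde u_i^Tq=-\frac{\alpha_{k+1}z(k+1)\tilde u_i(k+1)}{\sigma_i^2+a},\qquad\tilde u_i^TP_kt=\frac{\alpha_{k+1}t(k+1)\,\tilde v_i^To_k-\tilde v_i^TE_{2,k}t}{\sigma_i}.$$

Hence

$$D=-\lambda^2\sum_i\frac{\xi_i}{\sigma_i(\sigma_i^2+a)}-(B_k^\dagger q)^TE_{2,k}t .$$

By (18), $|D|\le125\Lambda\lambda^2/\omega^3+5\Lambda s$. Finally, $\lambda^2/\omega^3\le\lambda s^2$ and $s\le\omega s^2\le(2/\sqrt3)\lambda s^2$. □

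Since $\|Ut\|^2=\omega^2+2t^TPt$, Lemma 5.1 gives

$$\big|\|Ut\|-\omega\big|\le2\eta\Gamma . \tag{19}$$

**Lemma 5.2.** *Assume (2), $\omega\ge4\eta\Gamma$ and $\Psi\le2$. Let $h=\omega Ut/\|Ut\|$ and $\Psi_A(a)=h^T(AA^T+aI)^{-1}h$. Then*

$$\Psi_A(a)\le\Psi+\big(536\Lambda\lambda+4\eta^2\lambda^2/a\big)s^2\qquad\text{if }X=\underline C, \tag{20}$$

$$\Psi_A(a)\ge\Psi-\big(536\Lambda\lambda+2\eta^2\big)s^2\qquad\text{if }X=C. \tag{21}$$

*Proof.* Write $\|Ut\|^2=(1+\nu)\omega^2$. Then $|\nu|\le1/2$ and $2q^TPt=\nu\Psi+2D$. Also

$$a\|Uq\|^2+\|Vz\|^2=\Psi+2W,\qquad W\equiv aq^TPq+z^TRz .$$

We use the two variational formulas

$$(1+\nu)\Psi_A(a)=\min_v\Big\{\frac{\|Ut-Av\|^2}a+\|v\|^2\Big\}=\max_p\big\{2p^TUt-a\|p\|^2-\|A^Tp\|^2\big\}.$$

Let $X=\underline C$. The last entries of $z$ and $Rz$ vanish, and $C^Tq$ agrees with $z$ in all other entries. Hence $q^TCRz=z^TRz$. Using (17) and (9),

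$$W=q^TP(t-Cz)+z^TRz=q^TPt+q^TE_1z .$$

Take $v=Vz$. By (8), $Ut-Av=aUq-Fz$, so

$$(1+\nu)\big(\Psi_A(a)-\Psi\big)\le2D+2q^T(E_1-U^TF)z+\|Fz\|^2/a .$$

Now let $X=C$. Using (17) and (9),

$$W=(t-Cz)^TPq+z^TRz=t^TPq+z^TE_2q .$$

Take $p=Uq$. Then $A^Tp=Vz+Gq$ and $p^TUt=\Psi+q^TPt+t^TPq$. The terms $t^TPq$ cancel, and

$$(1+\nu)\big(\Psi_A(a)-\Psi\big)\ge2D-2z^T(E_2+V^TG)q-\|Gq\|^2 .$$

Both claims follow from Lemma 5.1, $\|q\|\le s$ and $\|z\|\le\sqrt2\lambda s$. □

We can now prove the main result.

**Theorem 5.1.** *Assume (2) and (3), let $x_k\ne0$ and $0<\theta\le\infty$, and define $\underline\mu_d$ and $\bar\mu_d$ by (6). Then*

$$\underline\mu_d-\delta\le\mu(x_k,\theta)\le\bar\mu_d+\delta, \tag{22}$$

*where, for an absolute constant $K_0\le10^4$,*

$$\delta=K_0\,\Gamma^3\sqrt k\,(k+d+1)\,\varepsilon+\Gamma\varepsilon_x\|A\| .$$

*If $400(k+1)^2\varepsilon\le\sigma_{\min}(A)$ and $\varepsilon_x\le1/15$, then $\Gamma\le3$.*

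*Proof.* The last statement follows from Theorem 4.1. For (22) we may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking a limit. Put $\delta_0=2160\Lambda$. By (8) and (3),

$$\|r_k/\chi-Ut\|\le\Gamma(\eta+\varepsilon_x\|A\|). \tag{23}$$

With $K_0=10^4$ we have $2\delta_0+3\eta\Gamma+\Gamma\varepsilon_x\|A\|\le\delta$.

Suppose that $\omega\le\delta_0$. Then $\underline\mu_d\le\omega\le\delta$. Also $\mu(x_k,\theta)\le\|r_k\|/\chi\le\delta$ by (19) and (23), so (22) holds.

Now let $\omega>\delta_0$, and take $h$ from Lemma 5.2. By (19), (23) and Lemma 3.2(a), it suffices to prove

$$\underline\mu_d-\delta_0\le\mu[A,h]\le\bar\mu_d+2\delta_0 . \tag{24}$$

*Lower bound.* We may assume $\underline\mu_d>\delta_0$. Then $d\ge1$, since $\underline\mu_0=0$. Take

$$X=\underline C,\qquad a_0=\omega^2-\underline\mu_d^2,\qquad a=a_0+\delta_0\underline\mu_d .$$

By Lemma 3.2(b), $\Psi_X<1$ on $(a_0,\infty)$, and $\Psi_X(a_0)=1$ if $a_0>0$. Since $a\Psi_X(a)$ is nondecreasing in $a$, it follows that $\lambda\le\underline\mu_d$.

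The function $\Psi_X$ is convex with derivative $-\|q\|^2$ at $a$. Hence $1-\Psi\ge\delta_0\underline\mu_d\|q\|^2$. If $\|q\|\ge1/(2\omega)$, then $s\le2\|q\|$. Otherwise $\Psi<1/2$ and $s=1/\omega$, while $\delta_0\underline\mu_d<\omega^2$. In both cases

$$1-\Psi\ge\tfrac14\delta_0\underline\mu_ds^2=540\Lambda\underline\mu_ds^2 .$$

As $a\ge\delta_0\underline\mu_d\ge\eta\underline\mu_d$, the error term in (20) is at most $540\Lambda\underline\mu_ds^2$. Thus $\Psi_A(a)\le1$, and Lemma 3.2(b) gives

$$\mu[A,h]^2\ge\omega^2-a=\underline\mu_d(\underline\mu_d-\delta_0)\ge(\underline\mu_d-\delta_0)^2 .$$

*Upper bound.* Take $X=C$, $a_0=\omega^2-\bar\mu_d^2$ and $M=\bar\mu_d+\delta_0$. If $a_0\le2\delta_0M$, then

$$\mu[A,h]^2\le\omega^2\le\bar\mu_d^2+2\delta_0M\le(\bar\mu_d+2\delta_0)^2 .$$

Otherwise put $a=a_0-\delta_0M>a_0/2$. Since $\Psi_X(a_0)=1$, we have $1\le\Psi\le2$. Hence $s=\|q\|$ and $\lambda^2\le\omega^2-a\le M^2$. The resolvent identity gives

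$$\Psi-1=\delta_0M\,t^T(CC^T+aI)^{-1}(CC^T+a_0I)^{-1}t\ge\tfrac12\delta_0Ms^2 .$$

The error term in (21) is at most $538\Lambda Ms^2$, which is smaller. Thus $\Psi_A(a)\ge1$, and $\mu[A,h]^2\le\omega^2-a\le M^2$. This proves (24). □

### 5.2 The gap between the bounds

In finite precision the bidiagonalization need not terminate, so the bounds need not meet. We estimate their gap directly from $\bar B_N$. The argument starts from the classical Chebyshev bound for conjugate gradients. For a fixed shift, that bound gives the known convergence rates of Gauss-type quadrature; see [12]. Here the two bounds correspond to different shifts.

**Theorem 5.2.** *Let the $\alpha_i$ and $\beta_i$ be positive, let $d\ge1$, and put $L=\|\bar B_{k+d}\|$. Then*

$$0\le\bar\mu_d-\underline\mu_d\le\frac L{2\sqrt2\,d}. \tag{25}$$

*If $\underline\mu_d\le\omega/\sqrt2$, then also*

$$1-\frac{\underline\mu_d^2}{\bar\mu_d^2}\le\frac2{\mathcal T_d(1+\omega^2/L^2)^2}, \tag{26}$$

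*where $\mathcal T_d$ is the Chebyshev polynomial of degree $d$.*

*Proof.* We have $\underline\mu_d\le\bar\mu_d\le\omega$ because $\underline C\,\underline C^T\preceq CC^T$. Also $\bar\mu_d>0$ because $C$ is nonsingular. Let $a=\omega^2-\underline\mu_d^2$ and $\bar a=\omega^2-\bar\mu_d^2$. We may assume $a>0$, since otherwise the bounds coincide.

For $X=C$ and $X=\underline C$,

$$\omega^2-a\Psi_X(a)=\max_z\big\{2t^TXz-\|Xz\|^2-a\|z\|^2\big\}.$$

For $X=\underline C$ this equals $\underline\mu_d^2$, and it is the maximum for $X=C$ restricted to $z(N+1)=0$. By (16), that subspace contains the Krylov subspace $\mathcal K_d(C^TC+aI,C^Tt)$. The spectrum of $C^TC+aI$ lies in $[a,a+L^2]$, so the Chebyshev bound gives

$$\underline\mu_d^2\ge(1-\mathcal T^{-2})\big(\omega^2-a\Psi_C(a)\big),\qquad\mathcal T\equiv\mathcal T_d(1+2a/L^2).$$

Adding $CC^T+\bar aI\succeq tt^T$ and $(a-\bar a)I\succeq(a-\bar a)tt^T/\omega^2$ shows that $\Psi_C(a)\le\omega^2/(\bar\mu_d^2+a)$. Therefore

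$$\underline\mu_d^2(\bar\mu_d^2+a)\ge(1-\mathcal T^{-2})\,\omega^2\bar\mu_d^2 .$$

With $\varrho=1-\underline\mu_d^2/\bar\mu_d^2$, this is equivalent to

$$\varrho\,a\,\mathcal T_d(1+2a/L^2)^2\le\omega^2 . \tag{27}$$

If $a\ge\omega^2/2$, then (26) follows.

In general $a=\omega^2-(1-\varrho)\bar\mu_d^2\ge\varrho\omega^2$, so (27) gives $\varrho\,\mathcal T_d(1+2\varrho\omega^2/L^2)\le1$. Since $\mathcal T_d(1+x)\ge1+d^2x$ for $x\ge0$, we obtain $\varrho\omega\le L\sqrt{1-\varrho}/(\sqrt2\,d)$. Finally,

$$\bar\mu_d-\underline\mu_d=\frac{\varrho\bar\mu_d}{1+\sqrt{1-\varrho}}\le\frac L{\sqrt2\,d}\cdot\frac{\sqrt{1-\varrho}}{1+\sqrt{1-\varrho}}\le\frac L{2\sqrt2\,d}.\qquad\square$$

The order $1/d$ in (25) cannot be improved uniformly in $k$, even in exact arithmetic. Let $k=d$ and $b=e_1$, and let $A=\bar B_{2d}$ have all its coefficients equal to 1. Then

$$L\le2,\qquad\sigma_{\min}(A)\ge\frac1{2d+1},\qquad\|t_j\|^2=\frac1{j+1},\qquad\|x_k\|^2<k .$$

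Some $\theta$ therefore gives $\omega=1/(2d+1)$, and then $\bar\mu_d=\omega$. Taking $\Pi$ in (5) to be the projector onto $t_{2d}$ gives $\underline\mu_d^2\le\omega^2d/(2d+1)$. The gap is thus at least $(1-2^{-1/2})/(2d+1)$.

For the floating point algorithm, our results combine as follows.

**Corollary 5.1.** *There is an absolute constant $K_1$ with the following property. Let $k+d$ steps of LSQR be run without reorthogonalization in standard floating point arithmetic, with no breakdown, underflow or overflow. Suppose that*

$$K_1\mathbf u\Big[(m+n)\Big(k^2\frac{\|A\|_F}{\sigma_{\min}(A)}+d\Big)+k^{5/2}\Big]\le1 .$$

*Then, for every $0<\theta\le\infty$, the computed iterate satisfies (22) with*

$$\delta=\mathcal O\Big(\sqrt k\,\big[(k+d)(m+n)+k^2\big]\,\mathbf u\|A\|_F\Big).$$

*For $d\ge1$, each of $\underline\mu_d$ and $\bar\mu_d$ differs from $\mu(x_k,\theta)$ by at most $\|A\|/(\sqrt2\,d)+\delta$.*

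*Proof.* For $K_1$ large enough, Lemma 2.2 gives (2), (3), (13) and $\varepsilon_x\le1/15$. Theorem 4.1 then shows that $x_k\ne0$. Apply Theorems 5.1 and 5.2. Bound $L$ by Lemma 2.1, and absorb the term $(8N+1)\varepsilon$ in $\delta$. □

Taking $\Pi=0$ or $\Pi=tt^\dagger$ in (5) shows that

$$\bar\mu_0\le\min\Big\{\frac{\|t_k\|}\chi,\ \frac{\|\bar B_k^Tt_k\|}{\|t_k\|}\Big\}.$$

These two quantities are the estimates of $\|r_k\|/\chi$ and $\|A^Tr_k\|/\|r_k\|$ that underlie the stopping rules of [16]. Under the hypotheses of Corollary 5.1, the computed iterate therefore has backward error at most $2\delta$ whenever one of them is at most $\delta$.

## 6 Conclusion

We have shown that the bounds of Jiránek and Titley-Peloquin survive the loss of orthogonality. Under the hypotheses of Theorem 5.1, for any tolerance $\tau$, the test $\bar\mu_d\le\tau$ guarantees $\mu(x_k,\theta)\le\tau+\delta$. Likewise, $\underline\mu_d>\tau$ guarantees $\mu(x_k,\theta)>\tau-\delta$. By Theorem 5.2, the interval between the bounds has length at most $\|\bar B_{k+d}\|/(2\sqrt2\,d)$.

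The conditioning of $A$ enters only through (13), which is used only to show that $\Gamma\le3$. If (13) fails or cannot be checked, $\Gamma$ can be computed during the iteration.

We have not optimized the constants, and we do not know whether the powers of $k$ in $\delta$ and in (13) are the smallest possible. The analysis does not cover the rounding errors made in evaluating the small problems (6), and it does not bound the number of steps needed to reach a given tolerance.
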